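# A Banach Space in Which the Pairs of Bounded Closed Convex Sets with Closed Difference Are Nowhere Dense

Claude

*Autonomous unpublished manuscript*

**Abstract**

A nonseparable Banach space is constructed, in ZFC, in which the pairs of bounded closed convex sets with closed difference are nowhere dense for the Hausdorff metric. Closedness therefore cannot in general be restored by small perturbations of both sets. In separable spaces these pairs are dense. It is also shown that every Banach space containing $\ell_\infty$ has a bounded closed convex subset which is proximinal for no equivalent norm.

**Keywords** Closedness, Difference of convex sets, Hausdorff metric, Renorming

**MR Subject Classification** 46B20, 46B26, 52A07

## §1. Introduction

This paper asks whether the difference of two bounded closed convex sets in a general Banach space can be made closed by moving the sets slightly. All spaces are real and all convex sets are non-empty.

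Beaulieu and Zhou [4] proved that the difference $A-B$ of two closed convex sets is closed if $A$ is finite dimensional and the two asymptotic cones meet in a linear subspace. Their proof uses a condition on the barrier cones which is sufficient by itself in reflexive spaces [3]. Both cone conditions hold for bounded sets, yet every non-reflexive space contains two bounded closed convex sets with non-closed difference [12]. In $c_0$ the difference can even be open [8].

One may still hope that such failures are unstable. For $A$ bounded and $B$ a half-space, the Bishop–Phelps theorem [5] says that an arbitrarily small tilt of $B$ makes $A-B$ closed. In finite dimensions almost all linear images of a closed convex cone are closed [6]. In reflexive spaces, Adly, Ernst and Théra [1] described the pairs without lines whose difference stays closed under small uniform perturbations. In the negative direction, Read [14] renormed $c_0$ so that no subspace of codimension two is proximinal; there the unit ball is fixed and only the subspace moves. We know of no earlier example of two bounded sets whose difference stays non-closed when both are perturbed.

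Let $\mathcal K(E)$ be the set of bounded closed convex subsets of $E$, with the Hausdorff metric. We prove

**Theorem 1.1.** *There is a nonseparable Banach space $E$ with the following properties.*

(i) *The pairs $(A,B)$ for which $A-B$ is closed form a nowhere dense subset of $\mathcal K(E)\times\mathcal K(E)$.*

(ii) *$E$ has two equivalent norms, with closed unit balls $U_1$ and $U_2$, such that $A-B$ is not closed for any closed convex sets satisfying $U_1\subset A\subset\frac32U_1$ and $U_2\subset B\subset\frac32U_2$.*

The space is very large, but no axiom beyond ZFC is used. Under every equivalent norm it also contains a 1-complemented isometric copy of every separable Banach space (Proposition 3.2).

Call *couple* a separable Banach space with two equivalent norms satisfying $N_1\le 6N_2$ and $N_2\le 6N_1$. A *contraction* is a linear map which increases neither norm. Theorem 1.1 rests on the fact that closedness cannot be restored in all couples in a way compatible with contractions.

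**Proposition 1.1.** *Suppose that a set $W(Y)\subset Y\times Y$ is attached to every couple $Y$, so that*

$$\{N_1\le1\}\times\{N_2\le1\}\subset W(Y)\subset\{N_1\le\tfrac32\}\times\{N_2\le\tfrac32\},\tag{1.1}$$

$$(Sy,S'z)\in W(Y')\ \text{ for all }(y,z)\in W(Y)\text{ and all contractions }S,S':Y\to Y'.\tag{1.2}$$

*Then the set $\{y+z;\ (y,z)\in W(Y)\}$ is not closed for some couple $Y$.*

We build $E$ so that a single perturbation with closed difference would produce a family $W$ contradicting this proposition.

We do not know whether $\ell_\infty$ satisfies (i) or (ii). If only one set may move, it already gives a counterexample.

**Theorem 1.2.** *Let $E$ be a Banach space containing an isomorphic copy of $\ell_\infty$. There are $A\in\mathcal K(E)$ and $d>0$ such that $A-B$ is not closed for any $B\in\mathcal K(E)$ with non-empty interior and diameter at most $d$. In particular $A$ is proximinal for no equivalent norm on $E$.*

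Nonseparability cannot be avoided in either theorem. Below, $U$ is the closed unit ball.

**Proposition 1.2.** *Let $E$ be a separable Banach space, $A\subset E$ closed and convex, $B\in\mathcal K(E)$ and $\varepsilon>0$. There is $B'\in\mathcal K(E)$ with non-empty interior such that $B\subset B'\subset\mathrm{cl}(B+\varepsilon U)$ and $A-B'$ is closed.*

Replacing $B$ by $-B$, we work with sums in all proofs. When two norms $N_1,N_2$ are present, $\|\cdot\|$ means $N_1$.

## §2. Proof of Proposition 1.1

Let $\rho$ be the supremum of $N_1(y)+N_2(y)+N_1(z)+N_2(z)$ over all couples $Y$ and all $(y,z)\in W(Y)$. It is finite by (1.1). The two unit vectors of $\mathbb R^2$, with the norms $|u|+6|v|$ and $6|u|+|v|$, show that $\rho\ge14$.

Choose $(y_n,z_n)\in W(Y_n)$ such that
$$N_i(y_n)+N_i(z_n)\to\rho_i\quad(i=1,2),\qquad \rho_1+\rho_2=\rho .$$
By (1.1), $\rho_i\le\frac32+9$. Hence
$$\rho_1\ge\tfrac72,\qquad\rho_2\ge\tfrac72.\tag{2.1}$$

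Let $Z$ be the $\ell_1$-sum of a line $\mathbb Re$ and of the spaces $Y_n\times Y_n$, with
$$N_i\Big(se+\sum_n(u_n,v_n)\Big)=\rho_i|s|+\sum_n\big(N_i(u_n)+N_i(v_n)\big).$$
It is a couple. After discarding finitely many $n$, choose $t_n\to1$ so that the vector $w_n=t_n(y_n,z_n)$ of the $n$-th summand satisfies $N_i(w_n)>\rho_i$ for $i=1,2$. The subspace $K=\{\sum r_n(w_n-e);\ r\in\ell_1\}$ is closed. Let $Y=Z/K$, with the two quotient norms, and let $x$ be the class of $e$. The representatives of $x$ are the vectors
$$\Big(1-\sum r_n\Big)e+\sum r_nw_n,\qquad r\in\ell_1,\tag{2.2}$$
so $N_i(x)=\rho_i$.

Apply (1.2) to the two natural contractions from $Y_n$ to $Y$. It shows that $x/t_n$ is the sum of a pair of $W(Y)$. It remains to prove that $x$ is not.

Suppose that $x=y+z$ with $(y,z)\in W(Y)$. We have $N_i(y)+N_i(z)\ge\rho_i$ for both $i$, and the definition of $\rho$ forces equality. Take representatives $u^m$ of $y$ and $v^m$ of $z$ with $\|u^m\|+\|v^m\|\to\rho_1$. Denote their $n$-th components by $u^m_n,v^m_n$, and put $\sigma_n^m=\|u_n^m\|+\|v_n^m\|$. Writing $u^m+v^m$ in the form (2.2), we have $\sigma_n^m\ge|r_n|\,\|w_n\|$. Therefore
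$$\|u^m\|+\|v^m\|\ge\rho_1\Big(1-\sum_n|r_n|\Big)+\sum_n\sigma_n^m\ge\rho_1+\sum_n\Big(1-\frac{\rho_1}{\|w_n\|}\Big)\sigma_n^m .$$
All coefficients in the last sum are positive, so $u_n^m\to0$ as $m\to\infty$, for each $n$. Since $u_n^m-u_n^1\in\mathbb Rw_n$, we get $u_n^1\in\mathbb Rw_n$ for all $n$. Thus $y=sx$ and $z=(1-s)x$ for some real $s$. By (1.1) and (2.1), $|s|\le\frac37$ and $|1-s|\le\frac37$, which is impossible. This proves Proposition 1.1.

## §3. Proof of Theorem 1.1

The selection of almost disjoint sequences below is an elementary form of Shelah's black box (see [9]). Stabilizing a norm on tails and changing signs on disjoint supports are ideas of James [10] and Partington [13]. The definition of $W(Y)$ by testing against all contractions is modelled on interpolation theory [2].

Put $\mathfrak c=2^{\aleph_0}$, $\lambda=\beth_\omega$, $\nu=2^\lambda$ and $\kappa=\nu^+$. Then $2^{\mathfrak c}<\lambda$, $\lambda^{\aleph_0}=\nu=\nu^\lambda$, and $\kappa$ is regular (see [11]). Fix a set $\mathcal Y$ of $\mathfrak c$ couples representing all couples up to isometry for both norms.

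**The space.** By recursion on $\delta<\kappa$ we define disjoint sets $\Gamma_\delta$ of cardinality at most $\nu$, whose elements are the *points of level $\delta$*. Each point $\gamma$ receives a couple $Y_\gamma\in\mathcal Y$. Let $\Gamma=\bigcup\Gamma_\delta$. Let $X$ be the Banach space of bounded, countably supported families $u=(u(\gamma))_{\gamma\in\Gamma}$ with $u(\gamma)\in Y_\gamma$, normed by
$$N_i(u)=\sup_\gamma N_i(u(\gamma)).$$
Families defined on lower levels are extended by zero. We write $1_Fu$ for the family equal to $u$ on $F$ and to zero elsewhere.

Each point also receives a contraction $J_\gamma:Y_\gamma\to X$ such that $(J_\gamma y)(\gamma)=y$ and all other non-zero values of $J_\gamma y$ lie on lower levels. Let $E_\delta$ be the closed span of the ranges of the $J_\gamma$ of level $<\delta$. We set
$$E=E_\kappa,\qquad E^\alpha=\{u\in E;\ u\text{ vanishes on all levels}<\alpha\},\qquad U_i=\{u\in E;\ N_i(u)\le1\}.$$

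A *block* of type $Y$ is a pair $(F,T)$, where $F\subset\Gamma$ is countable and $T:Y\to E$ is a contraction with $1_FT=T$. It is *above* $\alpha$ if all points of $F$ have level $\ge\alpha$. It is *below* $\beta$ if they have level $<\beta$ and $T(Y)\subset E_\beta$. Since $Y$ is separable, every block is below some $\beta<\kappa$, and at most $\nu$ blocks of type $Y$ are below a given $\beta$.

If $\delta$ is not a limit ordinal of countable cofinality, $\Gamma_\delta$ has one point $\gamma$ for each $Y\in\mathcal Y$. We put $Y_\gamma=Y$ and let $J_\gamma y$ be supported on $\{\gamma\}$.

Otherwise $\Gamma_\delta$ is the set of all *schemes* at $\delta$. A scheme consists of a couple $Y\in\mathcal Y$, ordinals $\delta_1<\delta_2<\cdots$ with supremum $\delta$, and blocks $(F_s,T_s)$ of type $Y$ indexed by the non-empty finite sequences $s$ in $\lambda$. We require that the $F_s$ be pairwise disjoint, and that $(F_s,T_s)$ be above $\delta_n$ and below $\delta_{n+1}$ when $s$ has length $n$. There are at most $\nu^\lambda=\nu$ schemes. Well-order them so that each has fewer than $\nu$ predecessors.

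For each scheme $\gamma$ in turn we choose an infinite sequence $\sigma$ in $\lambda$ and put $S_\gamma=\bigcup_nF_{\sigma|n}$. We require that, for every earlier scheme $\gamma'$ at $\delta$, only finitely many $F_{\sigma|n}$ meet $S_{\gamma'}$. This is possible. The countable set $S_{\gamma'}$ meets only countably many $F_s$, and $\sigma$ is determined by any infinite set of its initial segments. So each $\gamma'$ excludes at most $\mathfrak c$ of the $\nu$ sequences.

We call $(F_n,T_n)=(F_{\sigma|n},T_{\sigma|n})$, $n\ge1$, the *ladder* of $\gamma$. Put $Y_\gamma=Y$, and let $J_\gamma y$ equal $y$ at $\gamma$, $T_ny$ on $F_n$, and zero elsewhere. This completes the construction.

**Lemma 3.1.** (a) *If $\gamma$ has ladder $(F_n,T_n)$, then*
$$\|1_{F_n}a-T_n\,a(\gamma)\|\to0\quad\text{for all }a\in E.\tag{3.1}$$

(b) *Let $Y\in\mathcal Y$ and $\alpha<\kappa$. For each $n\ge1$, let $\mathcal B_n$ be a set of blocks of type $Y$ which contains blocks above every $\beta<\kappa$. Then there is $\gamma$ with $Y_\gamma=Y$ and $J_\gamma(Y)\subset E^\alpha$ whose ladder satisfies $(F_n,T_n)\in\mathcal B_n$ for all $n$.*

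**Proof.** (a) Let $\delta$ be the level of $\gamma$. The vectors satisfying (3.1) form a closed subspace, and (3.1) involves only the levels $\le\delta$. We check it for $a=J_\eta w$ by induction on the level $\delta'$ of $\eta$.

The cases $\eta=\gamma$ and $\delta'<\delta$ are clear. If $\delta'=\delta$ and $\eta\ne\gamma$, the levels of $S_\eta\cap S_\gamma$ are bounded strictly below $\delta$. Hence $a(\gamma)=0$ and $1_{F_n}a=0$ for large $n$. If $\delta'>\delta$, then on the levels $\le\delta$ the vector $a$ agrees with a finite, possibly empty, sum of terms from the ladder of $\eta$. This sum lies in $E_{\delta'}$, so the induction hypothesis applies.

(b) Start at $\delta_1=\alpha$. Choose successively $\lambda$ blocks of $\mathcal B_n$ above $\delta_n$, each on higher levels than its predecessors. By regularity they are all below some $\delta_{n+1}\in(\delta_n,\kappa)$. Doing this for every $n$ gives a scheme at $\sup\delta_n$, and this scheme is the required point.

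We say that $G\subset\Gamma$ *carries* $q\in X'$ if $q=q\circ1_G$. Every $q$ is carried by a countable set. Indeed $G\mapsto\|q\circ1_G\|$ is bounded and finitely additive, and a countable set on which it is maximal carries $q$.

**Lemma 3.2.** *For every sufficiently large $\alpha<\kappa$, let $q_\alpha\in X'$, a countable set $G_\alpha\subset\Gamma$ and $\xi_\alpha\in\mathbb R^4$ be given. Let $R_\alpha$ be the part of $G_\alpha$ of level $<\alpha$. Then $R_\alpha$, $q_\alpha\circ1_{R_\alpha}$ and $\xi_\alpha$ are constant on an unbounded set of $\alpha$.*

**Proof.** The ordinals of cofinality $\omega_1$ form a stationary subset of $\kappa$. For such $\alpha$ the supremum of the levels of $R_\alpha$ is less than $\alpha$. By Fodor's lemma (a regressive function on a stationary set is constant on a stationary subset [11]), this supremum has the same value for $\kappa$ of them. For these there are at most $\nu$ possible sets $R_\alpha$, at most $2^{\mathfrak c}$ functionals carried by each such set, and $\mathfrak c$ possible $\xi_\alpha$. Since $\kappa=\nu^+$, the lemma follows.

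The main step is the following

**Proposition 3.1.** *Let $A,B\subset E$ be convex. Suppose that, for some $\alpha_0<\kappa$ and $\theta>0$,*
$$U_1\cap E^{\alpha_0}\subset A,\qquad U_2\cap E^{\alpha_0}\subset B,\tag{3.2}$$
$$N_1(a)\le\tfrac32\ \text{ and }\ N_2(b)\le\tfrac32\quad\text{whenever }a\in A,\ b\in B,\ \mathrm{dist}(a+b,E^{\alpha_0})<\theta.\tag{3.3}$$
*Then $A+B$ is not closed.*

**Proof.** *Step 1. The sets $W(Y)$.* For a couple $Y$, contractions $T,T':Y\to E$ and a countable set $F\subset\Gamma$, put
$$d_{F,T,T'}(y,z)=\inf_{a\in A,\ b\in B}\big(\|a+b-Ty-T'z\|+\|1_F(a-Ty)\|\big).$$
This function is 2-Lipschitz for the norm $\|y\|+\|z\|$. Let $W_\alpha(Y)$ be the set of $(y,z)$ at which it vanishes for all contractions $T,T':Y\to E^\alpha$ and all countable sets $F$ of points of level $\ge\alpha$.

The sets $W_\alpha(Y)$ are closed and increase with $\alpha$. As $Y\times Y$ is separable, they are eventually constant. Since $|\mathcal Y|<\kappa$, there is $\alpha_1\ge\alpha_0$ such that
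$$W_\alpha(Y)=W_{\alpha_1}(Y)=:W(Y)\quad\text{for all }Y\text{ and all }\alpha\ge\alpha_1 .$$

Property (1.2) follows by composing contractions. The first inclusion in (1.1) follows from (3.2). For the second, let $(y,z)\in W(Y)$ with $Y\in\mathcal Y$. Take a point $\gamma$ of level $\alpha_1+1$ with $Y_\gamma=Y$, and use $T=T'=J_\gamma$ and $F=\{\gamma\}$. We obtain pairs $(a,b)$ to which (3.3) applies and for which $(a(\gamma),b(\gamma))$ is arbitrarily close to $(y,z)$.

By Proposition 1.1 we can fix $Y\in\mathcal Y$ and $x\in Y$ such that $x$ is a limit of sums of pairs of $W(Y)$, but is not such a sum.

*Step 2. One contraction suffices.* We claim that for each $(y,z)\notin W(Y)$ there is $\eta>0$ such that above every $\beta<\kappa$ there is a block $(F,T)$ with
$$d_{F,T,T}(y,z)\ge\eta.\tag{3.4}$$

For each $\alpha\ge\alpha_1$ there are contractions $T_\alpha,T'_\alpha:Y\to E^\alpha$ and a countable set $H_\alpha$ of points of level $\ge\alpha$ with $d_{H_\alpha,T_\alpha,T'_\alpha}(y,z)>0$. In $X\times X$, strictly separate the point $(T_\alpha y+T'_\alpha z,\,1_{H_\alpha}T_\alpha y)$ from the convex set $\{(a+b,1_{H_\alpha}a);\ a\in A,\ b\in B\}$. This gives $p_\alpha,q_\alpha\in X'$ such that $H_\alpha$ carries $p_\alpha-q_\alpha$ and the real numbers
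$$s_\alpha=p_\alpha(T_\alpha y)-\sup_Ap_\alpha,\qquad s'_\alpha=q_\alpha(T'_\alpha z)-\sup_Bq_\alpha$$
have positive sum.

Let $G_\alpha$ be a countable set which carries $q_\alpha$ and contains $H_\alpha$ and the supports of all values of $T_\alpha$ and $T'_\alpha$. Apply Lemma 3.2 with $\xi_\alpha=(s_\alpha,s'_\alpha,\|p_\alpha\|,\|q_\alpha\|)$, and denote the constant values of $R_\alpha,s_\alpha,s'_\alpha$ by $R,s,s'$. In the resulting unbounded set choose $\alpha\ge\beta$, and then $\alpha'>\alpha$ exceeding all levels of $G_\alpha$. Put
$$F=(G_\alpha\cup G_{\alpha'})\setminus R,\qquad T=T_\alpha+T'_{\alpha'},\qquad p=p_\alpha,\qquad q=q_{\alpha'}.$$

The sets $R$, $G_\alpha\setminus R$ and $G_{\alpha'}\setminus R$ are disjoint. Hence $(F,T)$ is a block above $\beta$, and $p(Ty)=p(T_\alpha y)$, $q(Tz)=q(T'_{\alpha'}z)$. Moreover $p\circ1_R=q\circ1_R$, so $F$ carries $p-q$. For $a\in A$ and $b\in B$ we get
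$$s+s'\le p(Ty-a)+q(Tz-b)=(p-q)\big(1_F(Ty-a)\big)+q(Ty+Tz-a-b).$$
This proves (3.4) with $\eta=(s+s')/(\|p\|+\|q\|)$, which does not depend on $\beta$.

The same blocks satisfy $d_{F,T,T}\ge\eta/2$ on the open ball of radius $\eta/4$ about $(y,z)$. Countably many such balls cover the complement of $W(Y)$. List the corresponding sets of blocks as $\mathcal B_1,\mathcal B_2,\dots$, each one infinitely often. Lemma 3.1(b) gives a point $\gamma$ such that $J=J_\gamma$ maps $Y$ into $E^{\alpha_1}$ and the ladder of $\gamma$ satisfies
$$d_{F_n,T_n,T_n}(y,z)\to0\quad\Longrightarrow\quad(y,z)\in W(Y).\tag{3.5}$$

*Step 3. The missing point.* By the definition of $W(Y)$ and the choice of $x$, we have $Jx\in\mathrm{cl}(A+B)$. Suppose that $Jx=a+b$ with $a\in A$ and $b\in B$. Put $y=a(\gamma)$ and $z=b(\gamma)$. Then $y+z=x$, so $(y,z)\notin W(Y)$. Let $t$ be the largest number in $[0,1]$ with $(ty,tz)\in W(Y)$. Then $t<1$, and $t>0$ by (1.1).

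Choose $\varphi,\psi\in Y'$ with $\varphi(y)y=y$ and $\psi(z)z=z$. For $\mu>0$ define
$$L_nu=T_nu-\mu\varphi(u)(Jy-T_ny),\qquad L'_nu=T_nu-\mu\psi(u)(Jz-T_nz).$$
The vectors $Jy-T_ny$ and $Jz-T_nz$ vanish on $F_n$ and are bounded independently of $n$, while $T_nu$ is supported on $F_n$. So for a fixed small $\mu$ all $L_n,L'_n$ are contractions from $Y$ into $E^{\alpha_1}$. Since $(ty,tz)\in W(Y)$, there are $a_n\in A$ and $b_n\in B$ with
$$a_n+b_n-t(1+\mu)T_nx+t\mu Jx\to0,\qquad 1_{F_n}a_n-tT_ny\to0 .$$
Put
$$a'_n=\frac{a_n+t\mu a}{1+t\mu}\in A,\qquad b'_n=\frac{b_n+t\mu b}{1+t\mu}\in B,\qquad t'=\frac{t(1+\mu)}{1+t\mu}.$$
From $a+b=Jx$ and (3.1) we obtain
$$a'_n+b'_n-t'T_nx\to0,\qquad 1_{F_n}a'_n-t'T_ny\to0.$$
By (3.5), $(t'y,t'z)\in W(Y)$. But $t<t'<1$, a contradiction. Hence $Jx\notin A+B$, and Proposition 3.1 is proved.

**Proof of Theorem 1.1 completed.** The space $E$ is clearly nonseparable, and (ii) follows from Proposition 3.1 with $\alpha_0=0$.

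For (i), let $A_0,B_0\in\mathcal K(E)$ and $\varepsilon>0$. Take $f\in E'$ of norm one which vanishes on the proper closed subspace $E^1$. Choose $a_0$ and $b_0$, within $2\varepsilon$ of $A_0$ and $B_0$ respectively, such that
$$f(a_0)\ge\sup_{A_0}f+\varepsilon,\qquad f(b_0)\ge\sup_{B_0}f+\varepsilon .$$
Translating the two sets, we may assume $a_0=b_0=0$. The sets
$$A_1=\mathrm{conv}\big(A_0\cup\varepsilon(U_1\cap E^1)\big),\qquad B_1=\mathrm{conv}\big(B_0\cup\varepsilon(U_2\cap E^1)\big)$$
are within Hausdorff distance $8\varepsilon$ of $A_0$ and $B_0$.

Let $0<\theta<\varepsilon$, and let $A,B\in\mathcal K(E)$ be at Hausdorff distance less than $\theta$ from $\mathrm{cl}(A_1+\theta U_1)$ and $\mathrm{cl}(B_1+\theta U_1)$. Comparison of support functions gives
$$A_1\subset A\subset A_1+3\theta U_1,\qquad B_1\subset B\subset B_1+3\theta U_1.$$

Let $a\in A$ and $b\in B$ satisfy $\mathrm{dist}(a+b,E^1)<\theta$. Up to errors of norm at most $3\theta$, they are convex combinations as above, with weights $s$ on $A_0$ and $s'$ on $B_0$. Then
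$$-\theta<f(a+b)\le-(s+s')\varepsilon+6\theta,$$
so $s+s'<7\theta/\varepsilon$. If $D$ bounds the norm on $A_0\cup B_0$, both $N_1(a)$ and $N_2(b)$ are therefore at most $\varepsilon+6(7D/\varepsilon+3)\theta$. For small $\theta$ this is at most $\frac32\varepsilon$.

Proposition 3.1 now applies to $A/\varepsilon$ and $B/\varepsilon$, with $\alpha_0=1$. We have found an open ball of pairs with non-closed sum whose centre is within $9\varepsilon$ of $(A_0,B_0)$. This proves Theorem 1.1.

The two lemmas also give the property announced in §1.

**Proposition 3.2.** *Let $|\cdot|$ be any equivalent norm on $E$. Every separable Banach space $Y\neq\{0\}$ is isometric to the range of a norm-one projection of $(E,|\cdot|)$.*

**Proof.** Regard $Y$ as a member of $\mathcal Y$ with $N_1=N_2$. The supremum of $|u|$ over $U_1\cap U_2\cap E^\alpha$ is positive and non-increasing in $\alpha$, hence constant from some $\alpha_1$ on. After scaling $|\cdot|$, this constant is 1. Choose $\varphi_n$ in the unit ball of $Y'$ with $\limsup\varphi_n(y)=\|y\|$ for all $y$.

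Fix $n$. For $\alpha\ge\alpha_1$ choose $u_\alpha\in U_1\cap U_2\cap E^\alpha$ and $q_\alpha\in X'$ with $q_\alpha\le|\cdot|$ on $E$ and $q_\alpha(u_\alpha)>1-1/n$. By the Hahn–Banach theorem, $\|q_\alpha\|$ can be bounded independently of $\alpha$ and $n$. Let $G_\alpha$ be a countable set carrying $q_\alpha$ and containing the support of $u_\alpha$.

Apply Lemma 3.2, and choose $\alpha<\alpha'$ and $F$ as in Step 2. Put $Ty=\varphi_n(y)(u_\alpha-u_{\alpha'})$ and $q=\frac12(q_\alpha-q_{\alpha'})$. Then $(F,T)$ is a block, $F$ carries $q$, $q\le|\cdot|$ on $E$, and $q\circ T=c\varphi_n$ with $1-1/n<c\le1$.

Apply Lemma 3.1(b), above $\alpha_1$, to these sets of blocks. For the resulting point $\gamma$, (3.1) gives $|a|\ge\limsup\varphi_n(a(\gamma))=\|a(\gamma)\|$ for all $a\in E$. Also $|J_\gamma y|\le\|y\|$, by the choice of $\alpha_1$. So $J_\gamma$ is an isometry, and $a\mapsto J_\gamma a(\gamma)$ is the required projection.

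In particular, under every equivalent norm $E$ contains three points without a Chebyshev centre. Indeed some separable space contains such points, by a theorem of Konyagin (see [15]), and a norm-one projection would send a centre in $E$ to a centre in that space.

## §4. Proof of Theorem 1.2

Let $I$ be the unit ball of $\ell_\infty$, and define $Q:\ell_1(I)\to\ell_\infty$ by $Qy=\sum_{i\in I}y(i)\,i$. There is an isometric embedding $J:\ell_1(I)\to\ell_\infty$, because $\ell_1(I)$ embeds isometrically in the dual of the separable space $C[0,1]$. Put
$$D=\{y\in\ell_1(I);\ \|y\|_1^2+\|y\|_2^2\le2\},\qquad A_\delta=\{(\delta Jy,Qy);\ y\in D\}\subset\ell_\infty\times\ell_\infty .$$
Each $A_\delta$, $\delta>0$, is closed and convex.

If a non-zero functional attains its maximum on $D$ at $y$, then every maximizing sequence $(y_n)$ converges to $y$. Indeed the midpoints $(y+y_n)/2$ approach the boundary of $D$. This gives $\|y_n-y\|_2\to0$ and $\|y_n\|_1\to\|y\|_1$, and hence $\|y_n-y\|_1\to0$.

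A copy of $\ell_\infty$ is always complemented. After renorming, $E$ is therefore the $\ell_\infty$-sum of a sequence of copies of $\ell_\infty\times\ell_\infty$ and of one further Banach space. Set $A=\big(\prod_{n\ge1}A_{1/n}\big)\times\{0\}$.

Let $B\in\mathcal K(E)$ have non-empty interior and diameter at most $\frac12$. After a translation, $4\delta U\subset B\subset\frac12U$ for some $\delta=1/n$. Isolating the $n$-th summand, write $E=\ell_\infty\times\ell_\infty\times E_0$ and $A=A_\delta\times A'$, where $0\in A'$. Let $Z$ be the second factor $\ell_\infty$, with unit vectors $e_k$.

Suppose that $C=A+B$ is closed, and let $g$ be its Minkowski functional. Since $\delta U\subset B\subset\frac12U$, the definition of $A_\delta$ gives
$$\tfrac12\|z\|\le g(z)\le\|z\|\quad(z\in Z).$$

We claim that there are $z\in Z$ with $\|z\|\le1$ and integers $k_n$ such that
$$z(k_n)=0,\qquad g(z\pm e_{k_n})\le g(z)+2^{1-n}.\tag{4.1}$$
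This is the classical argument showing that $\ell_\infty$ has no equivalent locally uniformly rotund norm (see [7]).

Call $u\in Z$ *admissible* for $M\subset\mathbb N$ if $\|u\|\le1$, $\mathrm{supp}\,u\subset M$, and $M\setminus\mathrm{supp}\,u$ is infinite. Start with $z_1=0$ and $M_1=\mathbb N$. Let $\sigma_n$ be the supremum of $g(z_n+u)$ over all $u$ admissible for $M_n$. Choose an admissible $v_n$ with $g(z_n+v_n)\ge\sigma_n-2^{-n}$, and choose $k_n\in M_n\setminus\mathrm{supp}\,v_n$. Put $z_{n+1}=z_n+v_n$ and $M_{n+1}=M_n\setminus(\mathrm{supp}\,v_n\cup\{k_n\})$.

Let $z$ be the pointwise sum of the $v_n$. The vectors $z-z_n\pm e_{k_n}$ and $2z_{n+1}-z-z_n$ are admissible for $M_n$. Hence $g(z\pm e_{k_n})\le\sigma_n$ and
$$g(z)\ge2g(z_{n+1})-g(2z_{n+1}-z)\ge\sigma_n-2^{1-n}.$$
This proves (4.1), which in turn gives $\frac12\le g(z)\le1$.

Take a linear functional $p\le g$ on $E$ with $p(z)=g(z)$. Then $\|p\|\le1/(4\delta)$. The functional $\varphi(y)=p(\delta Jy,Qy,0)$ is non-zero, since at the unit vector of $\ell_1(I)$ indexed by $z$ it is at least $\frac12-\frac14$. As $p$ attains its maximum on $C$ at $z/g(z)\in A+B$, the functional $\varphi$ attains its maximum on $D$.

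By (4.1) the points $c_n^\pm=(z\pm e_{k_n})/(g(z)+2^{1-n})$ belong to $C$. Since $p(c_n^+)+p(c_n^-)\to2$, both sequences maximize $p$ on $C$. Decompose $c_n^\pm$ in $A+B$, and let $y_n^\pm\in D$ describe the components in $A_\delta$. These sequences maximize $\varphi$ on $D$, so $y_n^+-y_n^-\to0$. Taking components in $Z$, we obtain
$$2\le\frac2{g(z)}=\lim\|c_n^+-c_n^-\|\le\mathrm{diam}\,B\le\tfrac12,$$
a contradiction.

Finally, if $A$ were proximinal for an equivalent norm with unit ball $B$, then $A+tB$ would be closed for every $t>0$. We have shown that this fails for small $t$. Theorem 1.2 is proved.

## §5. Proof of Proposition 1.2

Weak neighbourhoods of $0$ are taken convex and symmetric.

**Lemma 5.1.** *Let $V=rU\cap\Omega$, where $r>0$ and $\Omega$ is a weak neighbourhood of $0$. Let $H$ and $P$ be convex, with $\mathrm{diam}\,P\le r$. There are a finite set $S\subset H$ and a weak neighbourhood $\Omega'$ of $0$ such that $P\cap(H+V+\Omega')\subset S+3V$.*

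**Proof.** Cover $P$ by finitely many convex subsets $P_i$ with $P_i-P_i\subset V$. If $P_i$ meets $H+2V$, then $P_i\subset h+3V$ for some $h\in H$, which we put in $S$. Otherwise there is a non-zero $f\in E'$ with $\sup f(H+2V)\le\inf f(P_i)$. In that case $P_i$ misses $H+V+\{|f|<\sup f(V)\}$. Let $\Omega'$ be the intersection of these finitely many slabs.

**Proof of Proposition 1.2 completed.** Put $r_j=2^{-j-1}\varepsilon$. Consider the triples $(s,\tau,c)$, where $s\ge0$ is an integer, $\tau\in(0,1)$ is rational and $c$ lies in a fixed countable dense subset of $E$. List them as $(s_n,\tau_n,c_n)$, $n\ge1$, each infinitely often and with $s_n<n$.

Start with $D_0=B$ and $\Omega_1=E$. At step $n$, with triple $(s,\tau,c)$, put
$$V_n=r_sU\cap\Omega_n,\qquad C_n=\mathrm{conv}\bigcup_{j<n}D_j,\qquad H_n=A+(1-\tau)C_n+\tau D_s,\qquad P_n=c+\tfrac{\tau r_s}6U .$$
Lemma 5.1, applied to $\frac\tau3V_n$, $H_n$ and $P_n$, gives $S$ and $\Omega'$. Choose a polytope $K_n\subset D_s$ with $S\subset A+(1-\tau)C_n+\tau K_n$, and put $D_n=K_n+V_n$. Choose a weak neighbourhood $\Omega_{n+1}$ of $0$ with $3\Omega_{n+1}\subset\Omega_n\cap\Omega'$.

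Let $B'$ be the closed convex hull of all the $D_j$. It has non-empty interior, and by construction
$$P_n\cap\big(H_n+\tfrac{\tau_n}3V_n+3\Omega_{n+1}\big)\subset A+B'.\tag{5.1}$$

Regard the indices as a tree with root $0$, in which $n$ is a child of $s_n$. Write $j\succeq i$ if $j$ is $i$ or a descendant of $i$. In that case $D_j\subset D_i+2r_iU$. In particular $B'\subset\mathrm{cl}(B+\varepsilon U)$.

Let $x\in\mathrm{cl}(A+B')$. Write $x=\lim(a_m+b_m)$, where $a_m\in A$ and $b_m=\sum_j\mu_m(j)d_{m,j}$ is a finite convex combination with $d_{m,j}\in D_j$. Passing to a subsequence, we may assume that $M_m(i)=\sum_{j\succeq i}\mu_m(j)$ has a limit $M(i)$ for every $i$. Then
$$M(i)\ge\sum_{s_l=i}M(l).\tag{5.2}$$

Suppose first that equality holds in (5.2) for all $i$. At each depth $h\ge1$ the numbers $M(l)$ then have sum 1. So finitely many subtrees rooted at depth $h$ carry all but an arbitrarily small part of the weight of $b_m$, for large $m$. If $l$ has depth $h$, all sets $D_j$ with $j\succeq l$ lie within $2r_{h-1}$ of the compact convex set $K_l$. As $B'$ is bounded, $(b_m)$ is totally bounded. Since $A$ and $B'$ are closed, $x\in A+B'$.

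Otherwise there are $s$ and a rational $\tau\in(0,1)$ with $M(s)-\sum_{s_l=s}M(l)>\tau$. Choose $c$ in the dense set with $\|x-c\|\le\tau r_s/6$. The infinitely many $n$ with triple $(s,\tau,c)$ are children of $s$, so one of them has $M(n)<\tau/3$. Fix this $n$.

For each $j$, let $i(j)$ be the largest $i<n$ with $j\succeq i$. Then $d_{m,j}\in D_{i(j)}+2\Omega_{n+1}$, except that a term of $V_n$ must be added when $j\succeq n$. For large $m$ these exceptional indices have total weight less than $\tau/3$, while the indices with $i(j)=s$ have total weight
$$M_m(s)-\sum_{l<n,\ s_l=s}M_m(l)\ge\tau .$$
Also $x-a_m-b_m\in\Omega_{n+1}$ for large $m$. Thus $x$ belongs to the left side of (5.1), and again $x\in A+B'$. This proves Proposition 1.2.
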